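\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large \sc Tightness of Orders versus Predictability of Inventory
in a Brownian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmes, Stockbridge and Zhu showed that a finite long-term average cost does not force the average expected ordering measures to be tight. Their model is a drifted Brownian motion with linear holding and back-order costs and fixed plus proportional ordering costs. The high-level orders in their example accomplish nothing, which suggests that nothing is lost by forbidding such orders. This paper shows, for the same model, that something is lost, and determines how much. The quantity affected is the expected total variation distance between the realized occupation measure on $[0,t]$ and its mean. Among policies of finite cost, its smallest possible order is $t^{-1/2}$ when the ordering measures have a common compact support, but $t^{-2/3}$ when they are unrestricted. When their tails must be uniformly $O(e^{-\gamma a})$, it is $t^{-2/3}$ for $2<\gamma<4$, $t^{-2/3}\log t$ for $\gamma=4$ and $t^{-\gamma/(2\gamma-2)}$ for $\gamma>4$. For unrestricted policies whose cost is within $\epsilon\le1$ of the optimum, the best constant in front of $t^{-2/3}$ is of order $\epsilon^{-1/3}$. Exactly optimal policies cannot attain the rate $t^{-2/3}$, but can come within any divergent factor of it.
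\end{abstract}

\section{Introduction}
This paper answers a question suggested by the example of \citet{hsz:example}. The inventory level in that example is
\begin{equation}\label{dyn}
X(t)=W(t)-t+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}Y_k,\qquad t\ge0,
\end{equation}
where $W$ is a standard Brownian motion relative to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. An ordering policy $(\tau,Y)$ consists of stopping times $\tau_1\le\tau_2\le\cdots$ tending to infinity and $\mathcal F_{\tau_k}$-measurable order sizes $Y_k\ge0$. Write $y_k$ and $z_k=y_k+Y_k$ for the levels just before and just after order $k$. With $c_0(x)=2|x|$ and $c_1(y,z)=k_1+(z-y)$, where $k_1>0$, the cost of the policy is
$$J_0=\limsup_{t\to\infty}\frac1t\,\EE\left[\int_0^tc_0(X(s))\,ds+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}c_1(y_k,z_k)\right].$$
Its minimum $F_*$ is attained by an $(s,S)$ policy; see \citet{he:17} and \citet{hsz:aap,hsz:weak} for this and much more general results.

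Each policy determines three measures for every $t>0$:
\begin{equation}\label{measures}
\nu_t=\frac1t\int_0^t\delta_{X(s)}\,ds,\qquad \mu_{0,t}=\EE[\nu_t],\qquad
\mu_{1,t}=\frac1t\,\EE\left[\sum_{k=1}^\infty I_{\{\tau_k\le t\}}\delta_{(y_k,z_k)}\right].
\end{equation}
The last two are the average expected occupation and ordering measures, on which the weak convergence method of \citet{hsz:weak} is built. When $J_0<\infty$, the family $\{\mu_{0,t}\}$ is tight as $t\to\infty$. \citet{hsz:example} show that $\{\mu_{1,t}\}$ need not be tight, by placing bursts of empty orders at ever higher levels.

Those orders do not move the inventory, and the optimal $(s,S)$ policy keeps its orders in a compact set. It is therefore natural to ask whether orders reaching arbitrarily high levels are good for anything. \emph{What does a manager give up by keeping the ordering measures very tight?}

We find an answer in the first measure of \eqref{measures}. The manager experiences $\nu_t$, and $\mu_{0,t}$ is only a forecast of it. The total variation distance between them measures the largest error in the forecast fraction of time spent in a set of levels. One would expect this distance to have the central limit order $t^{-1/2}$. After all, a policy of finite cost acts only a bounded number of times per unit time on average, and only upward, while the noise acts all the time.

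We show that this expectation is correct for orders confined to a compact set and wrong in general. The best possible order at finite cost is $t^{-2/3}$. If the frequency of orders beyond level $a$ must be $O(e^{-\gamma a})$, then the best order has a phase transition at $\gamma=4$, after which its exponent decreases from $2/3$ toward $1/2$. Heuristically, cancelling the noise near level $a$ down to resolution $1/K$ takes about $K^{3/2}e^{-a}t^{1/2}$ orders and leaves an error of about $K^{-1/2}e^{-a}t^{-1/2}$. A supply of $O(t)$ orders thus allows $K\approx t^{1/3}$.

The use of the past to regularize an empirical measure has been studied in other settings. Self-interaction changes the limiting variance in the central limit theorems of \citet{benaim:11} and \citet{doshi:23}. A continuously acting drift stabilizes finitely many modes of the occupation measure in \citet{benaim:17}, and \citet{ding:26} use a self-avoiding walk to accelerate Monte Carlo averages. Closest in method is \citet{dwivedi:19}, who obtain polylogarithmic discrepancy by thinning independent uniform points. We borrow their idea of pushing each wavelet coefficient of the error toward zero according to its sign. As they do, we analyze this feedback with an exponential Lyapunov function; see also \citet{hajek:82}. Here, however, each decision is followed by an uncontrolled Brownian passage, and this produces different rates. We know of no earlier version of these rates, or of a lower bound relating them to the ordering measures.

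Section~\ref{sec:model} states the results. Section~\ref{sec:lower} proves the lower bound, which is the simpler half and applies to every policy of finite cost. Section~\ref{sec:upper} constructs a policy that attains it.

\section{Drifted Brownian Motion Model}\label{sec:model}
Write $m(f)=\int f\,dm$. For $0\le\alpha\le1$, let $\cH_\alpha$ be the set of continuous functions $f$ on $\RR$ with $|f|\le1$ and $|f(x)-f(x')|\le2|x-x'|^\alpha$ for $x\ne x'$. Define
$$\|m\|_\alpha=\sup_{f\in\cH_\alpha}|m(f)|,\qquad \Delta_\alpha(t)=\EE\|\nu_t-\mu_{0,t}\|_\alpha .$$
These norms decrease as $\alpha$ increases. The case $\alpha=0$ is the total variation norm, and the case $\alpha=1$ metrizes weak convergence of probability measures. For any non-random probability measure $\pi$, Jensen's inequality gives
\begin{equation}\label{any-target}
\Delta_\alpha(t)\le2\,\EE\|\nu_t-\pi\|_\alpha ,
\end{equation}
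so lower bounds on $\Delta_\alpha$ apply to every deterministic forecast of $\nu_t$.

\begin{defn}[{\em $\gamma$-Tightness}]
A policy is \emph{$\gamma$-tight} if there is a constant $C$ such that $\mu_{1,t}(\{(y,z):|y|\vee|z|>a\})\le Ce^{-\gamma a}$ for all $t\ge1$ and $a\ge0$.
\end{defn}

Set
$$\beta=\frac{1+2\alpha}{3},\qquad\gamma_\alpha=1+\frac1\beta,\qquad
\rho_{\alpha,\gamma}(t)=\begin{cases}t^{-(2+\alpha)/3},&\gamma<\gamma_\alpha,\\
t^{-(2+\alpha)/3}\log t,&\gamma=\gamma_\alpha,\\
t^{-\gamma/(2\gamma-2)},&\gamma>\gamma_\alpha.\end{cases}$$
Thus $\gamma_0=4$ and $\gamma_1=2$. The first theorem identifies the best rate under a tightness requirement.

\begin{thm}\label{thm:tight}
Consider the model \eqref{dyn} with the costs $c_0,c_1$ above. Let $0\le\alpha\le1$ and $2<\gamma<\infty$.
\begin{description}
\item[(a)] Every $\gamma$-tight policy with $J_0<\infty$ has $\liminf_{t\to\infty}\Delta_\alpha(t)/\rho_{\alpha,\gamma}(t)>0$.
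\item[(b)] For each $\epsilon>0$ there are a $\gamma$-tight policy with $J_0\le F_*+\epsilon$ and a probability measure $\pi$, neither depending on $\alpha$, for which $\EE\|\nu_t-\pi\|_\alpha$ and $\Delta_\alpha(t)$ are $O(\rho_{\alpha,\gamma}(t))$.
\item[(c)] If $J_0<\infty$ and the measures $\mu_{1,t}$ are supported in a common compact set, then $\liminf_{t\to\infty}t^{1/2}\Delta_\alpha(t)>0$. The optimal $(s,S)$ policy has $\Delta_\alpha(t)=O(t^{-1/2})$.
\end{description}
\end{thm}

The second theorem imposes no tightness and identifies the dependence on the cost.

\begin{thm}\label{thm:cost}
In the same model, let $0\le\alpha<1$. There are constants $0<c<C<\infty$, depending only on $k_1$ and $\alpha$, for which the following hold.
\begin{description}
\item[(a)] Every policy with $J_0<\infty$ has $\liminf_{t\to\infty}t^{(2+\alpha)/3}\Delta_\alpha(t)>0$. If $J_0\le F_*+\epsilon$ with $0<\epsilon\le1$, this lower limit is at least $c\,\epsilon^{-\beta}$.
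\item[(b)] For each $0<\epsilon\le1$, some policy with $J_0\le F_*+\epsilon$ has
$$\limsup_{t\to\infty}t^{(2+\alpha)/3}\Delta_\alpha(t)\le C\epsilon^{-\beta}.$$
\item[(c)] If $J_0=F_*$, then $t^{(2+\alpha)/3}\Delta_\alpha(t)\to\infty$. For every function $\omega(t)\to\infty$, some policy with $J_0=F_*$ has $\Delta_\alpha(t)=O(\omega(t)\,t^{-(2+\alpha)/3})$.
\end{description}
\end{thm}

Both theorems come from upper and lower bounds involving the same expression. Let
$$q_t(a)=\mu_{1,t}(\{(y,z):z>a\}),\qquad
p_a(t,q)=t^{-1/2}e^{-a}\big(1+t^{1/2}e^aq\big)^{-\beta}.$$
Sums over $a$ always run over integers.

\begin{proof}[Proof of Theorems \ref{thm:tight} and \ref{thm:cost}]
We assemble four propositions proved below. For a policy of finite cost and all large $t$, Proposition~\ref{prop:lower} gives
\begin{equation}\label{lower}
\Delta_\alpha(t)\ge c\sum_{a_0\le a\le\frac12\log t-a_0}p_a(t,q_t(a)),
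\end{equation}
and Proposition~\ref{prop:budget} gives $\limsup_{t\to\infty}q_t(H)\le(J_0-F_*)/k_1$ for a fixed level $H$. Definition~\ref{def:policy} associates a policy with each $\gamma>2$ and each function $\eta$ such that
\begin{equation}\label{eta}
\begin{array}{c}
\eta:[0,\infty)\to[0,1]\text{ is continuous and nonincreasing,}\\
\text{and }t\,\eta(t)^2\text{ is nondecreasing.}
\end{array}
\end{equation}
By Proposition~\ref{prop:cost}, this policy is $\gamma$-tight and $J_0\le F_*+C\eta(\infty)$. By Proposition~\ref{prop:upper}, for $\alpha<1$ and $t\ge2$,
\begin{equation}\label{upper}
\EE\|\nu_t-\bar\pi_t\|_\alpha\le C\sum_{a\ge0}p_a\big(t,\eta(t)e^{-\gamma a}\big)+C\,\frac{\log t}{t}.
\end{equation}
Here $\bar\pi_t$ is a non-random probability measure, which does not depend on $t$ when $\eta$ is constant. The constants $C$ do not depend on $\eta$.

Let $a_t=(\log t)/(2\gamma-2)$. Since $\gamma>2$, we have $a_t\le\frac12\log t-a_0$ for large $t$. For fixed $B>0$ and $0\le a\le a_t$, the term $p_a(t,Be^{-\gamma a})$ lies between two constant multiples of
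$$t^{-(2+\alpha)/3}\,e^{\beta(\gamma-\gamma_\alpha)a}.$$
The terms with $a>a_t$ sum to $O(t^{-1/2}e^{-a_t})=O(t^{-\gamma/(2\gamma-2)})$, which is also the order of the term with $a=\lfloor a_t\rfloor$. Hence $\sum_ap_a(t,Be^{-\gamma a})$ has exact order $\rho_{\alpha,\gamma}(t)$ over the range in either \eqref{lower} or \eqref{upper}. This proves Theorem~\ref{thm:tight}(a). Taking $\eta$ to be a small positive constant and using \eqref{any-target} proves part (b) for $\alpha<1$. For $\alpha=1$, choose $\alpha'<1$ with $\gamma_{\alpha'}<\gamma$; then $\|\cdot\|_1\le\|\cdot\|_{\alpha'}$ and $\rho_{1,\gamma}=\rho_{\alpha',\gamma}$. For part (c), retain in \eqref{lower} a single term with $q_t(a)\equiv0$. Its last assertion is \eqref{upper} with $\eta\equiv0$; see Remark~\ref{rem:zero}.

Theorem~\ref{thm:cost}(a) follows by retaining the term $a=a_0\vee\lceil H\rceil$ in \eqref{lower}. Indeed, $J_0\le F_*+\epsilon$ implies $q_t(a)\le2\epsilon/k_1$ for large $t$, and $c$ and $a_0$ depend only on an upper bound for $J_0$. Letting $\epsilon\downarrow0$ gives the first assertion of (c).

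Now fix $\gamma\in(2,\gamma_\alpha)$. The sum in \eqref{upper} is then at most $C\eta(t)^{-\beta}t^{-(2+\alpha)/3}$. Taking $\eta$ to be a small constant multiple of $\epsilon$ proves (b). To finish (c), assume without loss of generality that $\omega\ge1$, and define
$$\frac1{\eta(t)}=\inf_{s\ge0}\ \omega(s)^{1/\beta}\max\left\{1,\Big(\frac{1+t}{1+s}\Big)^{1/2}\right\}.$$
Then $\eta$ decreases to $0$ and $(1+t)\eta(t)^2$ is nondecreasing, which implies \eqref{eta}. Thus $J_0=F_*$. Taking $s=t$ shows that $\eta(t)^{-\beta}\le\omega(t)$.
\end{proof}

We close this section with some standard facts. Let $X_0$ denote the process without orders, whose generator is $Af=\frac12f''-f'$. Define
$$\cK u(x)=\int_{-\infty}^x2e^{2(w-x)}u(w)\,dw .$$
When $X_0$ starts at $z$ and runs until it hits $y\le z$, its expected occupation density is $\cK I_{(y,z)}$; compare Proposition~2.6 of \citet{hsz:aap}. In particular, this density is at most $1$, and the passage has mean length $z-y$. Put
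\begin{equation}\label{Gamma}
\Gamma(x)=\int_0^x\left(1-F_*+\int_0^\infty2e^{-2w}c_0(x'+w)\,dw\right)dx'.
\end{equation}
The expected cost of an order from $y$ to $z$ together with this passage, less $F_*$ times the expected length, is $k_1+\Gamma(z)-\Gamma(y)$. Since $F_*$ is the least average cost of an $(s,S)$ policy,
\begin{equation}\label{qvi}
k_1+\Gamma(z)-\Gamma(y)\ge0\quad\text{for all }y\le z,
\end{equation}
with equality at an optimal pair $s_*<S_*$.

\section{Lower Bound for General Policies}\label{sec:lower}
It\^o's formula expresses a stochastic integral through the occupation measure and the orders. If $\nu_t$ is nearly deterministic, the orders must therefore absorb the noise. We apply this observation to many test functions with disjoint supports. A single order can affect at most two of them.

\begin{prop}\label{prop:lower}
For each $\bar J<\infty$ there are a constant $c>0$ and a positive integer $a_0$ with the following property. Every policy with $J_0\le\bar J$ satisfies \eqref{lower} for all $\alpha\in[0,1]$ and all sufficiently large $t$.
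\end{prop}

\begin{proof}
Constants in this proof depend only on $\bar J$. Let $L=\bar J+1$. For large $t$ we have $\mu_{0,t}(c_0)\le L$, and so $\mu_{0,t}([-L,L])\ge\frac12$. Fix such a $t$ and an integer $a$ in the range of \eqref{lower}, where $a_0\ge L+1$ will be taken large. Note that $t^{1/2}e^{-a}\ge e^{a_0}$.

We first show that no policy can keep the inventory out of $(a,a+1)$. Let $r\ge0$ be continuous and vanish off this interval. Choose a continuous $\chi$ with $I_{[-L,L]}\le\chi\le I_{[-L-1,L+1]}$, and set
$$\ell=\frac{\int e^{-2w}r(w)\,dw}{\int e^{-2w}\chi(w)\,dw}\ge2e^{-2L-4}e^{-2a}\int r .$$
Let $f$ be a primitive of
$$f'(x)=\int_x^\infty2e^{2(x-w)}(r-\ell\chi)(w)\,dw .$$
Then $f'$ is nonnegative and compactly supported, $\int f'\le\int r$, and $Af=\ell\chi-r$. Orders cannot decrease $f(X)$, so It\^o's formula gives $t\mu_{0,t}(\ell\chi-r)\le\int r$. Hence, when $a_0$ is large,
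\begin{equation}\label{density}
t\mu_{0,t}(r)\ge\big(e^{-2L-4}\,te^{-2a}-1\big)\int r\ge c\,te^{-2a}\int r .
\end{equation}

Next, a continuous martingale $M$ with $M(0)=0$ satisfies, for every $v>0$,
\begin{equation}\label{mart}
\EE|M(t)|\ge c\,v^{-1/2}\,\EE[\langle M\rangle(t)\wedge v].
\end{equation}
To see this, let $Z$ be the value of $M$ at the earlier of $t$ and the first time $\langle M\rangle$ reaches $v$. Then $\EE Z^2=\EE[\langle M\rangle(t)\wedge v]$, and $\EE Z^4\le Cv\,\EE Z^2$ by the Burkholder--Davis--Gundy inequality. Now combine $\EE|M(t)|\ge\EE|Z|$ with H\"older's inequality $(\EE Z^2)^3\le(\EE|Z|)^2\,\EE Z^4$.

Let $m=\nu_t-\mu_{0,t}$, and define the local error
$$\Delta^a=\EE\sup\{|m(f)|:f\in\cH_\alpha,\ f=0\text{ off }(a,a+1)\}.$$
Given one such function for each of finitely many $a$, half their sum lies in $\cH_\alpha$. Therefore $\sum_a\Delta^a\le2\Delta_\alpha(t)$.

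Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. For $K\in\NN$ and $0\le i<K$, define
$$\phi_i(x)=\phi(K(x-a)-i),\qquad M_i(s)=\int_0^s\phi_i'(X)\,dW .$$
For any choice of signs, the functions $\sum_i\pm A\phi_i$ and $\sum_i\pm(\phi_i')^2$ are bounded by $CK^2$ and have derivatives bounded by $CK^3$. After division by $CK^{2+\alpha}$ they belong to $\cH_\alpha$. Thus
\begin{equation}\label{tests}
\sum_i\EE|m(A\phi_i)|+\sum_i\EE|m((\phi_i')^2)|\le CK^{2+\alpha}\Delta^a .
\end{equation}
By \eqref{density}, $\EE\langle M_i\rangle(t)=t\mu_{0,t}((\phi_i')^2)\ge v:=cKte^{-2a}$, and $v\ge1$ when $a_0$ is large. Consequently $\langle M_i\rangle(t)\wedge v\ge v-t|m((\phi_i')^2)|$. From \eqref{mart} and \eqref{tests} we obtain
\begin{equation}\label{noise-lower}
\sum_i\EE|M_i(t)|\ge cK^{3/2}t^{1/2}e^{-a}-CtK^{2+\alpha}\Delta^a .
\end{equation}

On the other hand, It\^o's formula reads
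$$M_i(t)=\phi_i(X(t))-\phi_i(0)-t\nu_t(A\phi_i)-\sum_kI_{\{\tau_k\le t\}}\big(\phi_i(z_k)-\phi_i(y_k)\big).$$
Subtract from each term its expectation, recalling that $\EE M_i(t)=0$. We have $\sum_i\phi_i\le1$, and $\sum_i|\phi_i(z)-\phi_i(y)|\le2I_{\{z>a\}}$ for $y\le z$. Hence
\begin{equation}\label{noise-upper}
\sum_i\EE|M_i(t)|\le2+CtK^{2+\alpha}\Delta^a+4tq_t(a).
\end{equation}
For large $a_0$, the constant $2$ is absorbed by the first term on the right of \eqref{noise-lower}. It follows that there is a constant $b_1>0$ with
$$K^{2+\alpha}\Delta^a+q_t(a)\ge b_1K^{3/2}t^{-1/2}e^{-a}\qquad\text{for all }K\in\NN .$$
Take the least $K$ for which the right side is at least $2q_t(a)$. Then $K\le C(1+t^{1/2}e^aq_t(a))^{2/3}$, and
$$\Delta^a\ge\tfrac12b_1K^{-1/2-\alpha}t^{-1/2}e^{-a}\ge c\,p_a(t,q_t(a)).$$
Summing over $a$ proves \eqref{lower}.
\end{proof}

To bring in the excess cost, we need to know that nearly optimal policies rarely order to high levels. This follows from the usual verification argument, as in \citet{hsz:weak}, when the slack in \eqref{qvi} is retained.

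\begin{prop}\label{prop:budget}
There is a level $H>0$, depending only on $k_1$, such that every policy with $J_0<\infty$ satisfies $k_1\limsup_{t\to\infty}q_t(H)\le J_0-F_*$.
\end{prop}

\begin{proof}
Since $\Gamma'(x)\to\infty$ as $|x|\to\infty$, we can choose $H>0$ with $\Gamma'(H)>0$ and $\Gamma(H)=\max_{x\le H}\Gamma(x)$. For $R>H$, define $\Gamma_R$ by \eqref{Gamma} with $c_0(\cdot\wedge R)$ in place of $c_0$. Then $\Gamma'(x)-\Gamma_R'(x)=e^{2(x-R)}$ for $x\le R$. Also $\Gamma_R'$ is nondecreasing on $[0,\infty)$, so $\Gamma_R$ increases on $[H,\infty)$ when $R$ is large. Using \eqref{qvi} when $z\le H$, and the choice of $H$ when $z>H$, we find that
\begin{equation}\label{slack}
k_1+\Gamma_R(z)-\Gamma_R(y)\ge k_1I_{\{z>H\}}-e^{2(H-R)},\qquad y\le z .
\end{equation}

Let $G(x)=\Gamma_R(x)-x$. The left side of \eqref{slack} equals $c_1(y,z)+G(z)-G(y)$. Moreover,
$$AG+c_0\ge F_*,\qquad G(x)\le C_R(1+x^+),\qquad|G'(x)|\le C_R(1+x^-).$$
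Because $X(s)\ge W(s)-s$, the process $\int G'(X)\,dW$ is a martingale. By It\^o's formula, the expected cost up to time $t$, divided by $t$, is at least
$$F_*+k_1q_t(H)-e^{2(H-R)}\mu_{1,t}(\RR^2)-C_R\,\frac{1+\EE X^+(t)}{t}.$$
For $1\le t\le s\le t+\sqrt t$, equation \eqref{dyn} gives $\EE X^+(s)\ge\EE X^+(t)-2\sqrt t$. Integrating over $s$ and using $J_0<\infty$ shows that $\EE X^+(t)=O(\sqrt t)$. Finally, $\limsup_{t\to\infty}\mu_{1,t}(\RR^2)\le J_0/k_1$. Let $t\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Feedback Policy Example}\label{sec:upper}
Fix $\gamma>2$ and a function $\eta$ satisfying \eqref{eta}. Constants in this section depend only on $k_1$ and $\gamma$, and in Proposition~\ref{prop:upper} also on $\alpha$. We move the origin of the inventory scale to a point of $(s_*,S_*)$, so that $s_*<0<S_*$, and translate $c_0$, $\Gamma$ and the initial level accordingly. This affects neither the norms nor $\gamma$-tightness. Write $I_*=I_{(s_*,S_*)}$.

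The policy operates in cycles, each containing one order. The levels of that order are drawn from a distribution chosen to correct the error accumulated so far.

\begin{defn}[{\em Profiles and Cycles}]
A \emph{profile} is a function $u$ that is nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and satisfies
$$u(0)=1,\qquad\tfrac25I_*(x)\le u(x)\le I_*(x)+\tfrac32e^{-\gamma|x|}.$$
A \emph{$u$-cycle} starts at level $0$. Draw an independent variable $U$, uniform on $(0,1)$, and let $y\le0\le z$ be the endpoints of the interval $\{u>U\}$. Wait until the inventory reaches $y$, order up to $z$, and then wait until it reaches $0$. Denote the length of the cycle by $T$, and the time it spends in a set $B$ by $Q(B)$.
\end{defn}

Given $(y,z)$, the two legs of the cycle are independent. Interchanging them shows that $Q$ has the law of the occupation measure of a passage of $X_0$ from $z$ to $y$. Since $\PP(y<x<z)=u(x)$ for almost every $x$,
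\begin{equation}\label{cycle}
\EE[Q(dx)]=\cK u(x)\,dx,\qquad\EE T=\int u,\qquad
\EE[\text{cost of the cycle}-F_*T]=k_1+\int\Gamma'u .
\end{equation}
The upper bound on $u$ and the assumption $\gamma>2$ give
\begin{equation}\label{tails}
\PP(|y|\vee z>a)\le Ce^{-\gamma a}\quad(a\ge0),\qquad\cK u(x)\le Ce^{-2|x|}.
\end{equation}

The error will be measured in wavelet coordinates. By \citet{daub:92}, there is an orthonormal multiresolution analysis of $L^2(\RR)$ whose scaling function $\varphi$ and wavelet $\psi$ are compactly supported, are of class $C^2$, and satisfy
$$\int\varphi=1,\qquad\sum_{k\in\ZZ}\varphi(\cdot-k)=1,\qquad\int\psi(x)\,dx=\int x\psi(x)\,dx=0 .$$
We use two kinds of indices $\lambda$. For a \emph{fine} index $\lambda=(j,k)$, with $j\ge0$ and $k\in\ZZ$, set
$$f_\lambda(x)=\psi(2^jx-k),\qquad g_\lambda=2^jf_\lambda,\qquad h_\lambda=2^{-j},\qquad x_\lambda=k2^{-j}.$$
For a \emph{coarse} index $\lambda=k\in\ZZ$, set $h_\lambda=1$, $x_\lambda=k$ and
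$$f_\lambda=\sum_{i\ge k}\varphi(\cdot-i)-I_{\{k\le0\}},\qquad g_\lambda=\varphi(\cdot-k)-\varphi(\cdot-k+1).$$
The functions $f_\lambda$ are uniformly bounded. The properties above and orthonormality give
\begin{equation}\label{biorth}
\int g_\lambda=0,\qquad\int f_\lambda g_{\lambda'}=I_{\{\lambda=\lambda'\}} .
\end{equation}
With $a_\lambda=\lfloor|x_\lambda|\rfloor$, define
$$v_\lambda=h_\lambda^3e^{-2a_\lambda},\qquad\eta_\lambda(t)=\eta(t)e^{-(\gamma-2)a_\lambda},\qquad r_\lambda(t)=\eta_\lambda(t)\sqrt{tv_\lambda}.$$
Let $\vartheta(r)=(1+\log r)^{-2}$ for $r\ge1$ and $\vartheta(r)=0$ for $r<1$. Finally, for $\delta\in[0,1]$ define
$$\bar u_\delta(x)=I_*(x)+\delta e^{-\gamma|x|},\qquad
\pi_\delta(dx)=\frac{\cK\bar u_\delta(x)\,dx}{\int\bar u_\delta},\qquad
\bar\pi_t=\frac1t\int_0^t\pi_{\eta(s)}\,ds .$$
Each $\pi_\delta$ is a probability measure, and $\|\pi_\delta-\pi_{\delta'}\|_0\le C|\delta-\delta'|$.

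\begin{defn}[{\em The Feedback Policy}]\label{def:policy}
Place no order before time $1$. At time $1$, order up to $0$ if the inventory is negative. Let $\sigma_0$ be the first time $t\ge1$ at which $X(t)=0$. Let $U_0,U_1,\ldots$ be independent uniform variables that are functions of the bridge $\{W(s)-sW(1):s\le1\}$. They are $\mathcal F_1$-measurable and independent of $\{W(s):s\ge1\}$, so no external randomization is needed.

Cycle $n\ge0$ starts at time $\sigma_n$ and has length $T_n=\sigma_{n+1}-\sigma_n$ and occupation measure $Q_n$. At its start, compute the accumulated error
$$D_n=\sum_{i<n}\big(Q_i-T_i\,\pi_{\eta(\sigma_i)}\big),$$
a signed measure of total mass zero. With $\sgn0=0$ and a small constant $b>0$, compute the correction
\begin{equation}\label{feedback}
g^{(n)}=-b\sum_\lambda h_\lambda^3e^{-\gamma a_\lambda}\,\vartheta(r_\lambda(\sigma_n))\,\sgn(D_n(f_\lambda))\,g_\lambda,
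\qquad w_n=g^{(n)}+\tfrac12(g^{(n)})' .
\end{equation}
Then use $U_n$ to run a $u_n$-cycle, where
$$u_n=\frac{\bar u_{\eta(\sigma_n)}+\eta(\sigma_n)w_n}{\zeta_n},\qquad\zeta_n=1+\eta(\sigma_n)(1+w_n(0)).$$
\end{defn}

Let $\cG_n$ be generated by $U_0,\ldots,U_{n-1}$, by $\sigma_n$, and by the path of $W$ on $[1,\sigma_n]$. The variable $U_n$ and the increments of $W$ after $\sigma_n$ are independent of each other and of $\cG_n$. We first check that the policy is well defined and that it pushes all coordinates in the right direction simultaneously.

\begin{lem}\label{lem:profile}
If $b$ is small enough, then every $u_n$ is a profile and $|u_n(x)-I_*(x)|\le C\eta(\sigma_n)e^{-\gamma|x|}$. Moreover $1\le\zeta_n\le\frac52$, and for every $\lambda$,
\begin{equation}\label{drift}
\EE[D_{n+1}(f_\lambda)-D_n(f_\lambda)\mid\cG_n]
=-\frac b{\zeta_n}\,\eta_\lambda(\sigma_n)\,\vartheta(r_\lambda(\sigma_n))\,v_\lambda\,\sgn(D_n(f_\lambda)).
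\end{equation}
\end{lem}

\begin{proof}
The function $h_\lambda^3g_\lambda$ and its first two derivatives are bounded by $C$, and they vanish at distances greater than $Ch_\lambda$ from $x_\lambda$. So at a given $x$, only a bounded number of indices of each scale contribute to \eqref{feedback}, and these satisfy $|a_\lambda-|x||\le C$. For a fixed value of $a_\lambda$, the number $r_\lambda$ falls by the factor $2^{3/2}>e$ from one scale to the next. The sum in \eqref{feedback} is therefore locally finite, and the values of $\vartheta$ over all scales add up to at most $\sum_{i\ge0}(1+i)^{-2}$.

It follows that $g^{(n)}$ and its first two derivatives are bounded by $Cbe^{-\gamma|x|}$, even when each term is replaced by its absolute value. Fix $b$ so that $|w_n|$ and $|w_n'|$ are at most $\frac12e^{-\gamma|x|}$. Then $e^{-\gamma|x|}+w_n(x)$ is positive, increases on $(-\infty,0]$ and decreases on $[0,\infty)$. This gives the assertions about $u_n$ and $\zeta_n$.

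By \eqref{biorth}, $\int w_n=0$. Also $\cK w_n=g^{(n)}$, because $(e^{2x}g^{(n)})'=2e^{2x}w_n$. Hence \eqref{cycle} yields
$$\EE[D_{n+1}-D_n\mid\cG_n]=\zeta_n^{-1}\eta(\sigma_n)\,g^{(n)}(x)\,dx .$$
Now use \eqref{biorth} and the identity $\eta\,h_\lambda^3e^{-\gamma a_\lambda}=\eta_\lambda v_\lambda$.
\end{proof}

The drift in \eqref{drift} competes with the noise of one cycle. The next result bounds the variance of this noise by a multiple of $v_\lambda$.

\begin{prop}\label{prop:moments}
Uniformly over profiles $u$, a $u$-cycle satisfies
\begin{equation}\label{length}
\PP(T>t)\le Ce^{-t/4},\qquad\EE[T\wedge1]\ge c .
\end{equation}
There is also a constant $\theta_0>0$ such that, for all $\lambda$ and all $\delta\in[0,1]$, the variable $\xi=Q(f_\lambda)-T\pi_\delta(f_\lambda)$ satisfies
\begin{equation}\label{xi}
|\xi|\le CT,\qquad\EE[\xi^2e^{\theta_0|\xi|}]\le Cv_\lambda .
\end{equation}
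\end{prop}

\begin{proof}
Starting from $x$, the process $X_0$ reaches a level $x'\ge x$ with probability $e^{2(x-x')}$. Furthermore, $e^{X_0(t)}$ is a supermartingale with mean $e^{x-t/2}$. So for any $x'$, the probability that $X_0$ visits $[x',\infty)$ after time $t$ is at most $e^{x-x'-t/2}$.

Apply these facts to the passage from $z$ to $y$, with $a\ge0$. The time spent in $(-\infty,-a]$ is zero unless $y<-a$, in which case it is at most the passage time from $-a$ to $y$. The strong Markov property therefore gives
$$\PP(Q([a,\infty))>t\mid y,z)\le e^{2(z-a)-t/2},\qquad
\PP(Q((-\infty,-a])>t\mid y,z)\le e^{2(|y|-a)-t/2}.$$
Averaging by means of \eqref{tails} and $\gamma>2$, we get
\begin{equation}\label{far}
\PP\big(Q(\{|x|\ge a\})>t\big)\le Ce^{-2a-t/4}.
\end{equation}
The case $a=0$ is the first part of \eqref{length}. The second part holds because $y\le s_*$ with probability at least $\frac25$.

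We claim that
\begin{equation}\label{all-moments}
\EE|Q(f_\lambda)|^i\le C^i\,i!\,v_\lambda,\qquad i=2,3,\ldots.
\end{equation}
For a coarse index, $f_\lambda$ vanishes on $\{|x|<a_\lambda-C\}$, so the claim follows from \eqref{far}.

For a fine index, write $h=h_\lambda$, and let $B$ be an interval of length $Ch$, centred at $x_\lambda$, containing the support of $f_\lambda$. From any starting point, the expected time that $X_0$ spends in $B$ is at most $|B|$. Expanding the $i$th power as an integral over ordered times and applying the Markov property (Kac's moment formula), and then using \eqref{cycle} and \eqref{tails}, gives
$$\EE[Q(B)^i]\le i!\,|B|^{i-1}\,\EE Q(B)\le C^i\,i!\,h^ie^{-2a_\lambda},\qquad i\ge1 .$$
Since $|Q(f_\lambda)|\le CQ(B)$, this proves \eqref{all-moments} for $i\ge3$.

The case $i=2$ needs cancellation. The two vanishing moments of $\psi$ provide a function $\Psi$, supported in $B$, with $\frac12\Psi''=f_\lambda$, $|\Psi'|\le Ch$ and $|\Psi|\le Ch^2$. It\^o's formula over the cycle gives
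$$Q(f_\lambda)=Q(\Psi')-\int_0^T\Psi'(X)\,dW+\Psi(y)-\Psi(z).$$
Therefore
$$\EE[Q(f_\lambda)^2]\le Ch^2\,\EE[Q(B)^2+Q(B)]+Ch^4\,\PP(y\in B\text{ or }z\in B)\le Ch^3e^{-2a_\lambda},$$
and the claim is proved.

For the profile $\bar u_\delta/(1+\delta)$ we have $\pi_\delta(f_\lambda)=\EE Q(f_\lambda)/\EE T$. Hence $\pi_\delta(f_\lambda)^2\le Cv_\lambda$. As $v_\lambda\le1$, \eqref{length} and \eqref{all-moments} now give $\EE|\xi|^i\le C^i\,i!\,v_\lambda$ for all $i\ge2$ and all profiles. Summing the exponential series proves the second part of \eqref{xi}. The first part holds because the $f_\lambda$ are uniformly bounded.
\end{proof}

To pass from cycles to time, define
$$N(t)=\min\{n\ge0:\sigma_n>t\},\qquad T^*(t)=\max_{n<N(t)}T_n,$$
where an empty maximum is $0$. Then $N(t)$ is a $\{\cG_n\}$-stopping time. The intervals $[\sigma_n,\sigma_n+(T_n\wedge1))$ with $n<N(t)$ are disjoint subsets of $[0,t+1]$, and $\EE[T_n\wedge1\mid\cG_n]\ge c$. So for $\kappa\ge0$ and any finite $\{\cG_n\}$-stopping time $N_0$,
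\begin{equation}\label{count}
\EE\bigg[\sum_{N_0\le n<N(t)}e^{\kappa\sigma_n}\,\bigg|\,\cG_{N_0}\bigg]\le C\int_0^{t+1}e^{\kappa s}\,ds .
\end{equation}
Jensen's inequality and \eqref{length} give $e^{\EE T^*(t)/8}\le1+\EE\sum_{n<N(t)}e^{T_n/8}\le1+C\,\EE N(t)$. Together with the case $\kappa=0$, $N_0=0$ of \eqref{count}, this shows that
\begin{equation}\label{renewal}
\EE N(t)\le Ct\quad(t\ge1),\qquad\EE T^*(t)\le C\log t\quad(t\ge2).
\end{equation}
In particular $\sigma_n\to\infty$, so the policy is admissible. Its cost and its tightness follow quickly.

\begin{prop}\label{prop:cost}
The policy of Definition~\ref{def:policy} is $\gamma$-tight, and $J_0\le F_*+C\eta(\infty)$.
\end{prop}

\begin{proof}
The order at time $1$ has Gaussian tails. Hence \eqref{tails} and \eqref{renewal} give
$$t\mu_{1,t}(\{|y|\vee|z|>a\})\le Ce^{-\gamma a}(1+\EE N(t))\le Cte^{-\gamma a},\qquad t\ge1 .$$

The equality case of \eqref{qvi} says that $k_1+\int\Gamma'I_*=0$, and $\Gamma'$ grows linearly. By \eqref{cycle} and Lemma~\ref{lem:profile}, the conditional expected cost of cycle $n$ is thus at most $F_*\EE[T_n\mid\cG_n]+C\eta(\sigma_n)$. The interval $[0,\sigma_0]$ has finite expected length and cost. For any $t_1\ge1$, the expected cost up to time $t$ is therefore at most
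$$C+F_*\big(t+\EE T^*(t)\big)+C\,\EE N(t_1)+C\eta(t_1)\,\EE N(t).$$
Divide by $t$ and use \eqref{renewal}. Then let $t\to\infty$, followed by $t_1\to\infty$.
\end{proof}

The central estimate shows that the feedback reduces the fluctuation of coordinate $\lambda$ by nearly the factor $r_\lambda(t)$. Let $\Theta(r)=1$ for $r<1$ and $\Theta(r)=(1+\log r)^2/r$ for $r\ge1$.

\begin{prop}\label{prop:coordinate}
Under the policy of Definition~\ref{def:policy}, for every $\lambda$ and every $t\ge1$,
$$\EE|D_{N(t)}(f_\lambda)|\le C\sqrt{tv_\lambda}\;\Theta(r_\lambda(t)).$$
\end{prop}

\begin{proof}
Write $Z_n=D_n(f_\lambda)$, $\xi_n=Z_{n+1}-Z_n$, $v=v_\lambda$ and $N=N(t)$. By \eqref{drift}, $Z_n\EE[\xi_n\mid\cG_n]\le0$. So \eqref{xi} gives $\EE[Z_{n+1}^2\mid\cG_n]\le Z_n^2+Cv$. Optional stopping, Fatou's lemma and \eqref{renewal} yield
\begin{equation}\label{clt}
\EE|Z_{N(s)}|\le C\sqrt{sv},\qquad s\ge1 .
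\end{equation}
This settles the case $r_\lambda(t)<1$.

Suppose that $r_\lambda(t)\ge1$, and put $d=\eta_\lambda(t)\vartheta(r_\lambda(t))\in(0,1]$. We must prove that $\EE|Z_N|\le C/d$. By \eqref{eta}, $r_\lambda$ is continuous and nondecreasing, and $r_\lambda(1)\le1$. Choose $t_0\in[1,t]$ with $r_\lambda(t_0)=1$, and let $N_0=N(t_0)\le N$. By \eqref{clt},
\begin{equation}\label{start}
\EE|Z_{N_0}|\le C\sqrt{t_0v}=C/\eta_\lambda(t_0)\le C/d .
\end{equation}
On the event $\{N_0\le n<N\}$ we have $t_0<\sigma_n\le t$, and so $\eta_\lambda(\sigma_n)\vartheta(r_\lambda(\sigma_n))\ge d$.

Let $\theta>0$ and $\kappa=\theta^2v$. Taylor's formula and the inequality $\cosh(x+x')\le e^{|x'|}\cosh x$ give
\begin{align*}
e^{\kappa T_n}\cosh\theta Z_{n+1}\le{}&\cosh\theta Z_n+\theta\xi_n\sinh\theta Z_n\\
&+\Big(\tfrac12\theta^2\xi_n^2e^{\theta|\xi_n|}+\kappa T_ne^{\kappa T_n+\theta|\xi_n|}\Big)\cosh\theta Z_n .
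\end{align*}
By Proposition~\ref{prop:moments} and \eqref{drift}, there are constants $\theta_1,C_1>0$ such that, for $\theta\le\theta_1$ and on $\{N_0\le n<N\}$,
$$\EE[e^{\kappa T_n}\cosh\theta Z_{n+1}\mid\cG_n]\le(1+C_1\kappa)\cosh\theta Z_n-\tfrac25\,b\,d\,\theta v\,|\sinh\theta Z_n| .$$
Choose $\theta=d\min\{\theta_1,2b/(5C_1)\}$, so that $\frac25bd\theta v\ge C_1\kappa$. Since $\cosh x-|\sinh x|\le1$, the right side is at most $\cosh\theta Z_n+C_1\kappa$.

Multiply by $e^{\kappa\sigma_n}$ and sum over $n$. Fatou's lemma and \eqref{count} give
$$\EE[e^{\kappa\sigma_N}\cosh\theta Z_N\mid\cG_{N_0}]\le e^{\kappa\sigma_{N_0}}\cosh\theta Z_{N_0}+Ce^{\kappa t}.$$
On $\{N_0<N\}\in\cG_{N_0}$ we have $\sigma_{N_0}\le t<\sigma_N$, and therefore
$$\EE[\cosh\theta Z_N\mid\cG_{N_0}]\le\cosh\theta Z_{N_0}+C .$$
This inequality is trivial on $\{N_0=N\}$. Since $\frac12e^{|x|}\le\cosh x\le e^{|x|}$, Jensen's inequality implies that $\theta\,\EE[\,|Z_N|\mid\cG_{N_0}]\le\theta|Z_{N_0}|+C$. Taking expectations and using \eqref{start} gives $\EE|Z_N|\le C/d$.
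\end{proof}

It remains to add up the coordinates.

\begin{prop}\label{prop:upper}
The policy of Definition~\ref{def:policy} satisfies \eqref{upper} for $0\le\alpha<1$ and $t\ge2$.
\end{prop}

\begin{proof}
We first show that every finite signed measure $m$ of total mass zero satisfies
\begin{equation}\label{norm}
\|m\|_\alpha\le C\sum_\lambda h_\lambda^\alpha\,|m(f_\lambda)| .
\end{equation}
For $f\in\cH_\alpha$, the multiresolution approximation at scale $2^{-J}$ is the locally finite sum
$$P_Jf=\sum_k\Big(\int f\varphi(\cdot-k)\Big)\varphi(\cdot-k)+\sum_{0\le j<J}\sum_k\Big(\int fg_{(j,k)}\Big)f_{(j,k)} .$$
The kernel of $P_J$ is $2^J\sum_k\varphi(2^Jx-k)\varphi(2^Jx'-k)$. It has integral one, is bounded by $C2^J$, and vanishes for $|x-x'|>C2^{-J}$. Thus $P_Jf\to f$ boundedly and pointwise. The coefficients in the first sum are bounded, and $m(\varphi(\cdot-k))=m(f_k)-m(f_{k+1})$ because $m$ has mass zero. The coefficients in the second sum are bounded by $C2^{-j\alpha}$ because $\int\psi=0$. This proves \eqref{norm}.

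For given integers $a,j\ge0$, at most $C2^j$ indices have $a_\lambda=a$ and $h_\lambda=2^{-j}$. For these indices $r_\lambda(t)=\varrho_jR_a$, where
$$\varrho_j=2^{-3j/2},\qquad R_a=\eta(t)\,t^{1/2}e^{-(\gamma-1)a}.$$
Since $2^j\,2^{-j\alpha}\,2^{-3j/2}=\varrho_j^\beta$, inequality \eqref{norm} and Proposition~\ref{prop:coordinate} give
$$\EE\|D_{N(t)}\|_\alpha\le Ct^{1/2}\sum_{a\ge0}e^{-a}\sum_{j\ge0}\varrho_j^\beta\,\Theta(\varrho_jR_a).$$
The inner sum is at most $C$, because $\Theta$ is bounded. It is also at most $CR_a^{-\beta}$. Indeed $0<\beta<1$, so $r^\beta\Theta(r)$ decays like a power at both $0$ and $\infty$, and its sums along geometric progressions of ratio $2^{-3/2}$ are uniformly bounded. The inner sum is therefore at most $C(1+R_a)^{-\beta}$, and
\begin{equation}\label{summed}
\EE\|D_{N(t)}\|_\alpha\le Ct\sum_{a\ge0}p_a\big(t,\eta(t)e^{-\gamma a}\big).
\end{equation}

Finally, compare $D_{N(t)}$ with $t(\nu_t-\bar\pi_t)=\int_0^t(\delta_{X(s)}-\pi_{\eta(s)})\,ds$. They differ through the initial interval, through the part of the last cycle after time $t$, and through the freezing of $\eta$ within each cycle. Hence
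\begin{align*}
\|t(\nu_t-\bar\pi_t)-D_{N(t)}\|_0
&\le2\sigma_0+2T^*(t)+C\sum_{n<N(t)}T_n\big(\eta(\sigma_n)-\eta(\sigma_{n+1})\big)\\
&\le2\sigma_0+CT^*(t).
\end{align*}
By \eqref{renewal}, the expectation of the right side is at most $C\log t$. Combining this with \eqref{summed} proves \eqref{upper}.
\end{proof}

\begin{rem}\label{rem:zero}
When $\eta\equiv0$, every cycle uses $(y,z)=(s_*,S_*)$ and the variables $U_n$ are not needed. One may then follow the $(s_*,S_*)$ policy from time zero and let $\sigma_0$ be its first visit to $0$. Since $\EE\sigma_0<\infty$, the proof of Proposition~\ref{prop:upper} is unchanged, and it gives the bound $O(t^{-1/2})$ for this policy.
\end{rem}

\begin{rem}[Final Comments]
The effect described here has no counterpart in the deterministic example of \citet{hsz:example}, where the realized and expected occupation measures coincide. It arises because Brownian demand carries the inventory above every fixed level for a positive fraction of the time. By Proposition~\ref{prop:lower}, only orders reaching those levels can cancel the noise generated there.

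Theorem~\ref{thm:cost} excludes $\alpha=1$. In that case, Proposition~\ref{prop:lower} still gives $\liminf_{t\to\infty}t\Delta_1(t)>0$ for every policy of finite cost. Theorem~\ref{thm:tight}(b), with $\gamma$ close to $2$, attains any exponent smaller than $1$. We have not determined the exact order of $\Delta_1$ in the absence of a tightness requirement.
\end{rem}

\end{document}
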